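# Evaluation of matrix polynomials with few matrices in memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-matrix multiplications are needed to evaluate all real polynomials of degree at most $d$ when only $w$ matrices can be stored. The schemes considered act on whole matrices, have real coefficients, and never write a product over one of its factors. Rubensson, Jarlebring and Lorentzon showed that three matrices and three multiplications suffice for degree exactly eight. We show that three matrices suffice for every degree with $\lceil d/3\rceil+1$ multiplications, where Horner's rule takes $d-1$, and that two matrices do not suffice. For $w\ge3$ and $d\ge2$, at least $d/(3w-4)$ multiplications are necessary. This bound is attained up to an additive $O(w+\log d)$ if it is enough to approximate the polynomial arbitrarily well. For exact evaluation, $d/(3w-7)+o(d)$ multiplications suffice for each fixed $w\ge4$, and the optimal count is asymptotic to $d/(3w)$ when $w\to\infty$ and $w=o(\sqrt d)$. All results concern exact arithmetic.

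## 1. Introduction

Let $X$ be a large dense square matrix and $p$ a real polynomial. We wish to compute $p(X)$ with few matrix-matrix multiplications and little memory. Rubensson, Jarlebring and Lorentzon [14, Section 3] proved that every $p$ of degree exactly eight can be evaluated with three multiplications, real coefficients and three stored matrices. Here we treat arbitrary degrees and other amounts of memory.

We use the operations of their algorithm. A *scheme* has $w$ memory slots $M_1,\dots,M_w$, with $M_1=X$ and the others zero at the start. It is a sequence of operations of two kinds,

$$M_k\leftarrow c_0I+\sum_j c_jM_j,\qquad\qquad M_k\leftarrow\alpha M_iM_j+\beta M_k\quad(k\ne i,j). \tag{1.1}$$

The first kind is free and the second counts as one multiplication. The scalars are real and may depend on $p$, but not on $X$. We identify the contents of a slot with a polynomial in $\mathbb R[x]$, and the result is read from one slot.

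Let $\Pi_d$ be the space of real polynomials of degree at most $d$. Let $\mathcal P(m,w)\subset\Pi_{2^m}$ be the set of polynomials computable with at most $m$ multiplications and $w$ slots. We define

$$C(d,w)=\min\{m:\Pi_d\subset\mathcal P(m,w)\},\qquad \overline C(d,w)=\min\{m:\Pi_d\subset\overline{\mathcal P(m,w)}\},$$

where the bar denotes Euclidean closure. Thus $\overline C\le C$. The quantity $\overline C$ allows an arbitrarily small error in the coefficients, including those above degree $d$.

For schemes of the form (1.1) and $d\ge 2$, our contributions are the following.

- Three matrices suffice for every real polynomial, with $C(d,3)\le\lceil d/3\rceil+1$. The scheme is explicit and has no exceptional polynomials (Theorem 3.2). Two matrices do not suffice for $d\ge3$ (Proposition 3.3).
- For every $w\ge3$ the trade-off in the closure is $\overline C(d,w)=d/(3w-4)+O(w+\log d)$ (Theorems 4.1 and 5.2).
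- For each fixed $w\ge4$, exact evaluation satisfies $d/(3w-4)\le C(d,w)\le d/(3w-7)+o(d)$. The upper bound is therefore asymptotically optimal up to one stored matrix (Theorem 6.2).
- If $w\to\infty$ and $w=o(\sqrt d)$, then $C(d,w)\sim d/(3w)$ (Theorem 6.3).

The table shows the degree gained per multiplication for fixed $w$ as $d\to\infty$.

| stored matrices | 3 | 4 | 5 | 6 | $w\ge4$ |
|---|---|---|---|---|---|
| Paterson–Stockmeyer | 1 | 2 | 3 | 4 | $w-2$ |
| this paper, exact | 3 | 5 | 8 | 11 | $3w-7$ |
| this paper, closure (optimal) | 5 | 8 | 11 | 14 | $3w-4$ |

## 2. Background and related work

### 2.1. Schemes with few multiplications

The Paterson–Stockmeyer method [12] stores $X,\dots,X^s$ and applies Horner's rule in $X^s$, at a cost of $s+\lceil d/s\rceil-2$ multiplications. It needs two further slots, so $s=w-2$. A second algorithm in [12], related to that of Rabin and Winograd [13], takes $d/(2s)+s+O(\log d)$ multiplications and $s+O(\log d)$ slots. This gives about $d/(2w)$ multiplications for $\log d\ll w\ll\sqrt d$. Theorem 6.3 replaces the constant $1/2$ by the optimal constant $1/3$.

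Sastre [15] showed how to save one multiplication over the standard method. Recent schemes save one or two, provided that certain nonlinear equations are solvable [2, 9]. Jarlebring and Lorentzon [10] proved that the polynomials computable with $m\ge3$ multiplications and unlimited memory form a set of dimension $m^2$. They studied the largest $\Pi_d$ contained in this set or its closure. The quantities $C$ and $\overline C$ pose the same questions with limited memory.

### 2.2. Schemes with little memory

The closest earlier result is the degree-eight scheme of [14]. Van Loan [16] and Hoffman, Schwartz and Toledo [7] reduce the storage of the Paterson–Stockmeyer method by working on columns or blocks of columns. Such methods are not of the form (1.1), and our lower bound does not apply to them. For fixed storage and large $d$, Van Loan's method needs less arithmetic than (1.1) permits for a general polynomial. Our setting is the one in which the matrices are accessed only through sums and products.

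### 2.3. Related techniques

The lower bound refines the parameter counting of [12, 10]. A recurrence in $x^3$ with two parameters per multiplication is used for hashing by Ahle and Knudsen [1]. It does not reach all polynomials, whereas ours has three parameters per multiplication and does. The determinants in Section 3 are of the Hurwitz type associated with splitting a polynomial by exponents modulo an integer; see [8]. Modifying a register temporarily and then restoring it is a device from register programs [3]. Approximation was shown to add power to programs of bounded width in [4].

## 3. Evaluation with three matrices in memory

Let $p$ have degree exactly $d\ge1$, and put $k=\lceil d/3\rceil$. We introduce a parameter $\lambda\neq0$, which will be used to prevent breakdown, and write

$$q(x):=p(\lambda(1+x))=q_0(x^3)+x\,q_1(x^3)+x^2q_2(x^3).$$

Then $\deg q_0\le k$, both $q_1$ and $q_2$ have degree at most $k-1$, and $p(X)=q(X/\lambda-I)$.

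### 3.1. A recurrence in the third power

Suppose that $\deg q_1=k-1$. Put $r_1=q_1$ and $r_2=q_2-\gamma q_1$, with $\gamma$ chosen to cancel the term of degree $k-1$. The Euclidean algorithm gives

$$r_j=L_jr_{j+1}+r_{j+2},\qquad \deg r_{j+2}<\deg r_{j+1}.$$

Assume for the moment that

$$\deg r_j=k-j,\qquad j=1,\dots,k. \tag{3.1}$$

Then $r_k$ is a constant, $r_{k+1}=0$, and $L_j(y)=\alpha_jy+\beta_j$ for $j<k$.

Two multiplications produce $Y=x^3$, $H_0=x^2$ and $H_1=x+\gamma x^2$. With $t_1=q_0$, the following holds for $j=1$:

$$q=r_j(Y)H_j+r_{j+1}(Y)H_{j-1}+t_j(Y),\qquad\deg t_j\le k-j+1. \tag{3.2}$$

Given (3.2) for some $j<k$, choose $c_j$ so that $t_{j+1}(y):=t_j(y)-c_jy\,r_j(y)$ has degree at most $k-j$. This is possible by (3.1). Replace $H_j$ by $H_j+c_jY$, and then overwrite $H_{j-1}$ with

$$H_{j+1}=L_j(Y)H_j+H_{j-1}.$$

This costs one multiplication. Since

$$r_j(Y)H_j+r_{j+1}(Y)H_{j-1}=r_{j+1}(Y)H_{j+1}+r_{j+2}(Y)H_j,$$

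we obtain (3.2) for $j+1$. At $j=k$ we have $q=r_kH_k+t_k(Y)$ with $\deg t_k\le1$, which is a linear combination of the slots and the identity. The procedure is as follows.

**Algorithm 3.1.** *Input:* $M_1=X$ and the scalars above. *Output:* $M_1=p(X)$.

1. $M_1\leftarrow\lambda^{-1}M_1-I$
2. $M_2\leftarrow M_1M_1$
3. $M_3\leftarrow M_1M_2$
4. $M_1\leftarrow M_1+\gamma M_2$
5. For $j=1,\dots,k-1$:
   - $M_1\leftarrow M_1+c_jM_3$
   - $M_2\leftarrow\alpha_jM_3M_1+M_2$
   - $M_2\leftarrow M_2+\beta_jM_1$
   - exchange the names of $M_1$ and $M_2$
6. $M_1\leftarrow r_kM_1+t_k(M_3)$

### 3.2. Avoiding breakdown

We now choose $\lambda$ so that (3.1) holds. Let $\Delta_0(q)$ be the coefficient of $y^{k-1}$ in $q_1(y)$. For $1\le i\le k-1$, let $\Delta_i(q)$ be the determinant of order $2i$ whose rows contain the coefficients of $y^{k-i-1},\dots,y^{k+i-2}$ in

$$q_2,\ q_1,\ yq_2,\ yq_1,\ \dots,\ y^{i-1}q_2,\ y^{i-1}q_1 .$$

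If $\Delta_0(q),\dots,\Delta_{k-1}(q)$ are nonzero, then (3.1) holds. The case $j=1$ is $\Delta_0\ne0$. Suppose (3.1) holds for $j\le i<k$. Then $r_{i+1}=\sigma q_1+\tau q_2$, where $\sigma$ and $\tau$ have degree at most $i-1$. They are not both zero, because the Euclidean steps are invertible. We know that $\deg r_{i+1}\le k-i-1$, and strict inequality would give a linear dependence among the rows of $\Delta_i$.

Next we show that every $\Delta_i$ is positive at the polynomial $(1+x)^d$. For $i=0$ the value is $\binom d{3k-2}>0$. For $i\ge1$ the matrix has entries $\binom{d}{v_b-u_a}$, where

$$(u_1,\dots,u_{2i})=(-2,-1,1,2,\dots,3i-5,3i-4),\qquad v_b=3(k-i-2+b).$$

Consider walks of $d$ steps on the integers, each step being $0$ or $1$. By the Lindström–Gessel–Viennot lemma [11, 6], the determinant counts the families of such walks from $u_a$ to $v_a$, $a=1,\dots,2i$, in which no two walks are at the same place at the same time.

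The differences $v_a-u_a$ increase from $3(k-i-1)+2>0$ to $3k-2\le d$. Hence one such family is obtained by placing walk $a$ at $\min(u_a+t,v_a)$ at time $t$. The determinant is therefore positive.

For general $p$, the polynomial $\lambda^{-d}q$ tends to a nonzero multiple of $(1+x)^d$ as $\lambda\to\infty$. Each $\Delta_i$ is homogeneous of degree $\max(1,2i)$ in the coefficients of $q$. Thus $\prod_i\Delta_i(q)$ is a nonzero polynomial in $\lambda$ of degree $d(1+k(k-1))\le dk^2$. Some integer $\lambda\in[1,dk^2+1]$ is not a root. We have proved the following.

**Theorem 3.2.** *Let $p$ be a real polynomial of degree $d\ge1$. Then $p(X)$ can be computed with $\lceil d/3\rceil+1$ multiplications and three matrices in memory. All scalars of the scheme lie in the field generated by the coefficients of $p$.*

For example, degrees 9, 12 and 15 take four, five and six multiplications. These are the counts of the standard Paterson–Stockmeyer method with unlimited memory.

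At degree exactly eight, the scheme of [14] uses one multiplication fewer than Theorem 3.2. That saving cannot extend to all of $\Pi_8$. After two multiplications, the available degrees lie in $\{0,1,2,4\}$ or in $\{0,1,2,3\}$, so a third multiplication cannot give degree seven. Thus $C(d,3)=4$ for $d=7,8,9$.

### 3.3. Two matrices do not suffice

With two slots, every multiplication squares one slot and updates the other. We claim that both slots always lie in $\operatorname{span}(1,h_{j-1},h_j)$ for some $j\ge1$ and some sequence

$$h_0=0,\qquad h_1=x,\qquad h_{i+1}=h_i^2+a_ih_i+b_ih_{i-1}.$$

This is true at the start. Let $A$ be the slot that is squared next. We may assume that it is not constant.

Suppose $A$ involves $h_j$. After adjusting $a_{j-1}$ if $j\ge2$, we have $A\in\operatorname{span}(1,h_j)$. The other slot becomes $\alpha h_j^2+\beta h_{j-1}$ modulo $\operatorname{span}(1,h_j)$. If $\alpha\ne0$ we append a term to the sequence, and otherwise we leave it unchanged.

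If instead $A\in\operatorname{span}(1,h_{j-1})$, the other slot becomes $\alpha h_{j-1}^2+\beta h_{j-2}$ modulo $\operatorname{span}(1,h_{j-1})$. We redefine $h_j$ if $\alpha\ne0$ and delete it otherwise. This proves the claim.

Now $\deg h_j=2^{j-1}$ for $j\ge1$. An output of degree eight can be written as $ch_4+c'$, which depends only on $a_1,a_2,b_2,a_3,b_3,c,c'$. This gives the next result, which also shows that the memory use in [14] is minimal.

**Proposition 3.3.** *Every nonconstant polynomial computable with two slots has degree a power of two, whatever the number of multiplications. Those of degree eight form a set of dimension at most seven.*

## 4. A lower bound

We count the parameters that one multiplication can add. Suppose that all slots lie in $\operatorname{span}(1,u_1,\dots,u_w)$ just before a multiplication.

Up to constants, the $w-1$ slots that are not overwritten are linear forms in $u_1,\dots,u_w$. These forms lie in a hyperplane. After renumbering, that hyperplane has a basis

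$$v_i=u_i+\eta_iu_w,\qquad i=1,\dots,w-1,$$

which takes $w-1$ parameters.

Both factors are among the surviving slots. Up to constants they are multiples of linear forms $A$ and $B$ in $v_1,\dots,v_{w-1}$, each normalized to have one coefficient equal to one. This takes $2(w-2)$ parameters.

Modulo $\operatorname{span}(1,v_1,\dots,v_{w-1})$, the overwritten slot is a multiple of $v_w=u_w+\gamma AB$ or of $v_w=AB$. This takes at most one parameter.

After the multiplication, and any subsequent free operations, all slots lie in $\operatorname{span}(1,v_1,\dots,v_w)$. Apart from finitely many discrete choices, $v$ is a polynomial function of $u$ and of $3w-4$ parameters.

After the first multiplication all slots lie in $\operatorname{span}(1,x,x^2)$, which takes no parameters. Selecting the output takes $w+1$. For $m\ge1$, the set $\mathcal P(m,w)$ is therefore contained in finitely many images of polynomial maps with $(3w-4)(m-1)+w+1$ arguments. Its Zariski closure has at most this dimension. If the closure contains $\Pi_d$, then

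$$d\le(3w-4)(m-1)+w\le(3w-4)m .$$

**Theorem 4.1.** *For $w\ge3$ and $d\ge2$,*
$$C(d,w)\ge\overline C(d,w)\ge\frac d{3w-4}.$$

## 5. Attaining the lower bound in the closure

We construct a scheme with output zero whose first-order perturbations span about $3w-4$ dimensions per multiplication. The following standard fact converts such a space into a space $\Pi_d$.

**Lemma 5.1.** *Let $T\subset\mathbb R[x]$ be a linear space of dimension at least $N$. There are $x_0\in\mathbb R$ and $f_0,\dots,f_{N-1}\in T$ with $f_i(x_0+x)\equiv x^i \pmod{x^N}$.*

*Proof.* The Wronskian of $N$ linearly independent polynomials is a nonzero polynomial. At a point $x_0$ where it does not vanish, their Taylor coefficients of orders $0,\dots,N-1$ form an invertible matrix. ∎

### 5.1. A perturbed recurrence

Let $G_{-1}=0$, $G_0=1$ and

$$G_{n+1}=(x-a_n)G_n-b_nG_{n-1},\qquad b_n>0,\quad n=0,\dots,m-1. \tag{5.1}$$

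One slot holds $Y=x$. Two *active* slots hold starting values $H_m$ and $H_{m-1}$, and $s\ge0$ *passive* slots hold $P_1,\dots,P_s$. For $n=m-1,\dots,0$, step $n$ uses one multiplication to overwrite $H_{n+1}$ with

$$H_{n-1}=\big((Y-a_n)H_n-H_{n+1}\big)/b_n. \tag{5.2}$$

Just before each step we insert the following free operations, in the order listed. Every step and every choice of slot has its own parameter $\varepsilon$.

- **(P1)** Add $\varepsilon H_{n+1}$ to $Y$.
- **(P2)** Add $\varepsilon H_n$ to a passive slot.
- **(P3)** Subtract $\varepsilon S$ from $H_{n+1}$, where $S\in\{1,H_n,H_{n+1},P_1,\dots,P_s\}$.
- **(P4)** Add $\varepsilon S$ to $Y$, where $S\in\{H_n,P_1,\dots,P_s\}$, and subtract it again after the step.

Operation (P4) is undone exactly, because the step does not overwrite $S$.

Let $\theta$ be the vector of all parameters, and let $\delta$ denote differentiation with respect to one of them at $\theta=0$. In formulas for derivatives, $H_n$ and $P_j$ denote the unperturbed values. We have $\delta H_m=\delta H_{m-1}=0$ and

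$$b_l\,\delta H_{l-1}=(x-a_l)\,\delta H_l-\delta H_{l+1}+e_l .$$

For a perturbation at step $n$, the nonzero terms $e_l$ are as follows: $e_l=H_{n+1}H_l$ for all $l\le n$ under (P1), none under (P2), $e_n=S$ under (P3), and $e_n=SH_n$ under (P4).

Put $\pi_l=b_0\cdots b_l$ and $\pi_{-1}=1$, and define

$$W_l=(G_l\,\delta H_{l+1}-G_{l+1}\,\delta H_l)/\pi_l .$$

The two recurrences give $W_l-W_{l-1}=e_lG_l/\pi_l$. Since $W_{m-1}=0$ and $W_{-1}=-\delta H_{-1}$, we obtain

$$\delta H_{-1}=\sum_{l=0}^{m-1}e_lG_l/\pi_l. \tag{5.3}$$

For the rest of this section and in Section 6.2, we set

$$k=\lceil\log_2m\rceil+2,\qquad D=2^k\ge4m,\qquad D_j=2^{j+2}D,\qquad E=D_{s+1}.$$

The passive slots start with $P_j=x^{D_j}$. Repeated squaring in the two active slots produces them in at most $k+s+2$ multiplications.

### 5.2. Starting values

Let $w\ge3$ and $s=w-3$. We need cheap starting values for which (5.2) ends with $H_{-1}=0$.

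There is a composition $\varphi$ of $k$ polynomials $x^2+c_i$ that has only real zeros, exactly $m$ of them distinct. This holds whenever $1\le m\le2^k$, by induction on $k$. For $k=0$ take $\varphi=x$. For $k\geq1$, let $\psi$ be the polynomial for $k-1$ and $\lceil m/2\rceil$, and let $r$ be its smallest zero. Take $\varphi=\psi(x^2+r)$ if $m$ is odd, and $\varphi=\psi(x^2+r-1)$ if $m$ is even.

Let $G_m$ be the monic polynomial whose simple zeros are the distinct zeros $x_i$ of $\varphi$. Put $R=\varphi/G_m$ and $G_{m-1}=\varphi'/(DR)$. We have $\varphi'/\varphi=\sum_in_i/(x-x_i)$ with multiplicities $n_i>0$. Hence $G_{m-1}$ is monic of degree $m-1$, with one zero strictly between each two consecutive $x_i$.

By Wendroff's theorem [17], two monic polynomials of degrees $m$ and $m-1$ with real, strictly interlacing zeros are the last two members of a sequence (5.1). We use this sequence, and we start from $H_m=\varphi$ and $H_{m-1}=\varphi'/D$. Then

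$$H_n=RG_n,\qquad H_{-1}=0,\qquad \rho:=\deg R=D-m\ge3m .$$

Computing $\varphi$ in the active slots takes $k$ multiplications. We then have to obtain $\varphi'$ using only two slots, which hold $(x,0)$. For $\beta\ne0$, consider the maps

$$(a,b)\mapsto(a^2+c_i+\beta b,\ a).$$

Each of them, and each inverse, takes one multiplication in two slots. Let $\Psi$ be their composition, in the same order as for $\varphi$. Its Jacobian determinant is $(-\beta)^k$. Its first component $h(a,b)$ is a polynomial in $a,b,\beta$ that equals $\varphi(a)$ at $\beta=0$. Therefore

$$\Psi^{-1}\big(\Psi(x,0)+(0,\eta)\big)=(x,0)+\frac{\eta}{(-\beta)^k}\big(-\partial_bh(x,0),\ \partial_ah(x,0)\big)+O(\eta^2).$$

Multiply the second slot by $(-\beta)^k/\eta$, let $\eta\to0$, and then let $\beta\to0$. The two slots tend to $(x,\varphi')$, at a cost of $2k$ multiplications.

All later operations are continuous. Any output computed from the limiting state thus lies in the closure of the computable polynomials.

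### 5.3. The span of the perturbations

Run the perturbed recurrence, and discard $H_0$ to free a slot. If $s=0$, the output is $F_\theta=H_{-1}$.

If $s\ge1$, square $Y$ repeatedly, using its own slot and the free one, until $Y^E$ is reached. Subtract $Y^{D_j}$ from $P_j$ when it appears. Horner's rule in $Y^E$, applied in place, then gives

$$F_\theta=H_{-1}+\sum_{j=1}^sY^{jE}\big(P_j-Y^{D_j}\big).$$

This final part takes at most $k+2s+3$ multiplications, so the total is at most

$$m^*:=m+5k+3s+5 .$$

We have $F_0=0$ and

$$\delta F=\delta H_{-1}+\sum_{j=1}^sx^{jE}\big(\delta P_j-D_jx^{D_j-1}\delta Y\big).$$

By (5.3), the perturbations at step $n$ give derivatives of the following degrees.

| perturbation | $\deg\delta F$ | contained in |
|---|---|---|
| (P3), $S=1$ | $n$ | $[0,\rho)$ |
| (P3), $S=H_n$ or $H_{n+1}$ | $\rho+2n$ or $\rho+2n+1$ | $[\rho,2\rho)$ |
| (P4), $S=H_n$ | $2\rho+3n$ | $[2\rho,3D)$ |
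| (P3), $S=P_j$ | $D_j+n$ | $[D_j,D_j+\rho)$ |
| (P4), $S=P_j$ | $D_j+\rho+2n$ | $[D_j+\rho,2D_j)$ |
| (P2), slot $P_j$ | $jE+\rho+n$ | $[jE,jE+D)$ |
| (P1), if $s=0$ | $2\rho+3n+1$ | $[2\rho,3D)$ |
| (P1), if $s\ge1$ | $sE+D_s+\rho+n$ | $[sE+D_s,\infty)$ |

For (P1) with $s=0$, the derivative is $H_{n+1}R\sum_{l\le n}G_l^2/\pi_l$. For (P1) with $s\ge1$, the leading term comes from $x^{sE+D_s-1}H_{n+1}$.

The intervals are disjoint, except in the two rows that share $[2\rho,3D)$, where the degrees differ modulo three. All the degrees are therefore distinct. The derivatives span a space $T$ of dimension

$$(5+3s)m=(3w-4)m .$$

Each element of $T$ is a limit of $F_{\varepsilon\theta}/\varepsilon$ as $\varepsilon\to0$, so $T\subset\overline{\mathcal P(m^*,w)}$.

Now take $m=\lceil(d+1)/(3w-4)\rceil$ and apply Lemma 5.1 with $N=d+1$. An affine substitution in the input is free. For any $p=\sum_{i\le d}p_ix^i$ and $\tau\neq0$, the closure therefore contains

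$$\sum_{i=0}^dp_i\tau^{-i}f_i(x_0+\tau x)=p(x)+O(\tau).$$

Letting $\tau\to0$ and using Theorem 4.1, we arrive at the trade-off.

**Theorem 5.2.** *Let $w\ge3$, $d\ge2$ and $m=\lceil(d+1)/(3w-4)\rceil$. Then*
$$\frac d{3w-4}\le\overline C(d,w)\le m+5\lceil\log_2m\rceil+3w+6 .$$

## 6. Exact evaluation with more than three matrices

The scheme of Section 5 leaves small terms of very high degree. To obtain exact results, we use short perturbed computations and restart each of them from a stored copy of $x$.

### 6.1. Repeating a block

Let $w\ge4$. A *block* is a sequence of operations whose scalars are polynomials in a parameter vector $\theta$. We require that, for every polynomial $A$, it maps

$$(x,A,0,\dots,0)\quad\text{to}\quad(x,A+F_\theta,0,\dots,0),$$

where $F_\theta$ does not depend on $A$. We call the second slot the *accumulator*. The *rank* of the block is the dimension of the span of the partial derivatives of $F_\theta$ at $\theta=0$.

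**Lemma 6.1.** *Let $N$ be a power of two. Suppose a block has $c$ multiplications and rank at least $N$, and that $F_\theta\in\Pi_\Delta$ for all $\theta$. Then, for $d\ge2$ and with an absolute implied constant,*
$$C(d,w)\le\Big(\frac dN+1\Big)(c+\log_2N+1)+O\Big(w+\frac\Delta w+\log d\Big).$$

*Proof.* We may run the block on $x_0+x$ instead of $x$. By Lemma 5.1, we may therefore assume that the map

$$\theta\mapsto(F_\theta-F_0)\bmod x^N$$

has a surjective derivative at zero. It then has a continuous right inverse on a neighborhood of zero in $\Pi_{N-1}$, taking zero to zero.

Let $p\in\Pi_d$, $Y=x^N$, $L=\lfloor d/N\rfloor+1$ and $q_0=\varepsilon p$. Using the right inverse, choose $\theta_0,\dots,\theta_{L-1}$ successively so that

$$q_{i+1}=\big(q_i-F_{\theta_i}+F_0\big)/Y$$

is a polynomial. By induction, $q_i$ and $\theta_i$ tend to zero with $\varepsilon$, so all $L$ choices are possible for small $\varepsilon>0$. Fix such an $\varepsilon$. Since $\deg q_i\le\max(d-iN,\Delta)$, we have $q_L\in\Pi_\Delta$. Moreover,

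$$\varepsilon p=Y^Lq_L+\sum_{i<L}Y^iF_{\theta_i}-F_0\sum_{i<L}Y^i. \tag{6.1}$$

Compute $q_L$ in the accumulator by the Paterson–Stockmeyer method, keeping $x$. This takes $O(w+\Delta/w)$ multiplications.

For $i=L-1,\dots,0$, form $Y$ by squaring in two free slots, multiply the accumulator by $Y$, and run the block with $\theta_i$. Each round takes $c+\log_2N+1$ multiplications. The accumulator now holds the first two terms of (6.1).

For the last term, compute $S=F_0$ in the $w-1\ge3$ other slots, keeping $x$, again in $O(w+\Delta/w)$ multiplications. Then replace $x$ by $Y$ through squaring with one free slot. We subtract $S\sum_{i<L}Y^i$ by repeating the following until $L=0$.

- If $L$ is odd, subtract $S$ from the accumulator and replace $(S,L)$ by $(SY,L-1)$.
- If $L$ is even, replace $(S,Y,L)$ by $(S+SY,Y^2,L/2)$.

This needs one free slot and $O(\log d)$ multiplications. Finally, divide by $\varepsilon$. The extra $\log_2N$ squarings fit into the error term, because $N\le\Delta+1$. ∎

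### 6.2. A fixed number of matrices

We use one slot for $x$, the accumulator, two active slots and $s=w-4$ passive slots. Take any sequence (5.1), and let $D$, $D_j$, $E$ and $P_j$ be as in Section 5.1.

The starting values are $H_m=z$ and $H_{m-1}=z^3$, where $z=x^D$. We obtain $z$ by squaring. Four further multiplications give $z^3$:

1. Put $z^2$ in the other active slot and add it to the slot of $x$.
2. Overwrite that active slot with $(x+z^2)z$.
3. Subtract $z\cdot z$ from the slot of $x$, which restores it.
4. Subtract $x\cdot z$ from the active slot.

Run (5.2) with the perturbations (P2), (P3) and (P4). In (P2) we also allow the accumulator as the target. Since (P1) is omitted, the slot of $x$ is restored exactly after every step.

At the end, square $H_{-1}$ twice and add the result to the accumulator. Then form $x^{4E}$ in the active slots, add $\sum_jx^{4jE}P_j$ to the accumulator by Horner's rule, and clear the other slots apart from $x$. This is a block with

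$$c=m+O(w+\log m),\qquad \Delta=2^c .$$

To bound its rank, first run (5.2) with indeterminates $U,V$ as starting values. This gives $\hat H_n=u_nU+v_nV$, where $u_n,v_n\in\Pi_m$ and $\deg v_{-1}=m$. Consider the $4m$ polynomials

$$G_n,\qquad G_n\hat H_n,\qquad G_n\hat H_{n+1},\qquad G_n\hat H_n^2,\qquad 0\le n<m. \tag{6.2}$$

They are homogeneous in $(U,V)$ of degrees $0,1,1,2$. The substitution $(U,V)=(G_m,G_{m-1})$ turns $\hat H_n$ into $G_n$, and gives them degrees $n$, $2n$, $2n+1$ and $3n$ in $x$. Within each homogeneous degree these are distinct, so the polynomials (6.2) are linearly independent. The same substitution shows that $\hat H_0,\dots,\hat H_{m-1}$ are independent.

All these polynomials have degree at most $3m<D$ in $x$. The substitution $(U,V)=(z,z^3)$ sends $1,U,V,U^2,UV,V^2$ to the distinct powers $1,z,z^3,z^2,z^4,z^6$. It therefore preserves their independence.

By (5.3), the perturbations (P3) and (P4) give the following values of $\delta H_{-1}$, up to nonzero scalars.

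- The $4m$ independent polynomials (6.2) at $(U,V)=(z,z^3)$. These have degree below $7D$.
- For each $j$, the $2m$ independent polynomials $P_jG_n$ and $P_jG_nH_n$. Their monomials have degrees in $[D_j,D_j+4D)$.

Together they span a subspace of $\Pi_{E-1}$ of dimension $(4+2s)m$. The corresponding derivatives of $F_\theta$ are $4H_{-1}^3\,\delta H_{-1}$. Since $\deg H_{-1}=3D+m$, every nonzero combination of them has degree in $[4D,4E)$.

The perturbations (P2) give the derivatives $x^{4jE}H_n$ for $0\le j\le s$, where $j=0$ corresponds to the accumulator. For each $j$ these are $m$ independent polynomials, with monomials of degree in $[4jE,4jE+4D)$.

These degree ranges are disjoint from each other and from $[4D,4E)$. The rank is thus at least

$$(4+2s)m+(s+1)m=(3w-7)m .$$

For a power of two $N$, take $m=\lceil N/(3w-7)\rceil$. With $w$ and $N$ fixed, Lemma 6.1 gives

$$\limsup_{d\to\infty}\frac{C(d,w)}d\le\frac1{3w-7}+O\Big(\frac{w+\log N}N\Big).$$

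Letting $N\to\infty$ proves the following.

**Theorem 6.2.** *For each fixed $w\ge4$, as $d\to\infty$,*
$$\frac d{3w-4}\le C(d,w)\le\frac d{3w-7}+o(d).$$
*In particular, $C(d,w+1)\le(1+o(1))\,\overline C(d,w)$ for each fixed $w\ge3$.*

### 6.3. A growing number of matrices

The preceding block has exponentially large degree. When $w$ grows with $d$, we keep the degree small by running many short recurrences side by side.

Let $h,s\ge1$ with $h+s=w-5$, and let $K\ge2$. Besides $x$ and the accumulator, we use three work slots and the slots

$$H_i=y^{h+i}\quad(0\le i<h),\qquad P_j=z^j\quad(0\le j<s),$$

where $z=x^K$ and $y=z^s$. For $t=1,\dots,K$, perform

$$P_j\leftarrow P_j+\sum_i\gamma_{ijt}H_i\quad\text{for all }j,$$

followed by

$$H_i\leftarrow\Big(x-t+\sum_j\alpha_{ijt}P_j\Big)H_i+\sum_j\beta_{ijt}P_j\quad\text{for all }i.$$

Finally, add

$$F_\theta=\sum_iy^iH_i+y^{2h}\sum_jz^jP_j$$

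to the accumulator and clear the other slots apart from $x$. Here $\theta=(\alpha,\beta,\gamma)$.

The initial values and the final sum are obtained by successive multiplications and Horner's rule, using the work slots. They cost $O(w+K)$ multiplications, so

$$c=hK+O(w+K).$$

The initial degrees are at most $2hsK$, and each of the $K$ rounds at most doubles this bound. The final weights have degree at most $3hsK$. We may therefore take $\Delta=2^{K+2}Kw^2$.

At $\theta=0$, with products taken over $l\in\{1,\dots,K\}$, we have

$$\frac{\partial F}{\partial\beta_{ijt}}=y^{i}z^j\prod_{l>t}(x-l),\qquad
\frac{\partial F}{\partial\alpha_{ijt}}=y^{h+2i}z^j\prod_{l\ne t}(x-l),\qquad
\frac{\partial F}{\partial\gamma_{ijt}}=y^{3h+i}z^j\prod_{l<t}(x-l).$$

As $t$ varies, each of the three products runs through a Newton or Lagrange basis of $\Pi_{K-1}$. The $3h$ exponents of $y$ are distinct, and the spaces $y^az^j\Pi_{K-1}$ with $0\le j<s$ involve disjoint sets of monomials. Hence the rank is $3hsK$.

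Now let $w\to\infty$ with $w=o(\sqrt d)$, and fix an integer $\kappa\ge2$. Take $h=\lceil w/\kappa\rceil$. Let $N$ be the power of two in $(3hs\kappa^2,6hs\kappa^2]$, and put $K=\lceil N/(3hs)\rceil$. Then $\kappa^2<K\le2\kappa^2$ and $3hs(K-1)<N\le3hsK$.

Since $hK\ge\kappa w$, for all sufficiently large $w$ we have

$$\frac{c+\log_2N+1}{N}\le\frac{hK+O(w)}{3hs(K-1)}=\frac{1+O(1/\kappa)}{3w},$$

with absolute implied constants. The remaining terms in Lemma 6.1 are $O_\kappa(w+\log d)$, which is $o(d/w)$. Letting $\kappa\to\infty$ and using Theorem 4.1 gives the last result.

**Theorem 6.3.** *If $w\to\infty$ and $w^2/d\to0$, then*
$$C(d,w)=(1+o(1))\,\frac d{3w}.$$

## 7. Discussion

The constant $3w-4$ has a simple interpretation in the construction of Section 5. The first three slots carry five parameters per multiplication. Each further slot carries three more: it can be added to a factor, added to the result, or updated from an active slot.

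The restriction $k\ne i,j$ in (1.1) affects only the offsets. A product that overwrites one of its factors can be simulated with one additional slot, so Theorem 6.3 also holds when such products are allowed.

The results count operations in exact arithmetic, and we make no claim about numerical stability. Algorithm 3.1 needs only polynomial division to find its scalars, and all but finitely many values of $\lambda$ are admissible. This freedom might be used to control rounding errors. The constructions of Sections 5 and 6 rely on small parameters and cancellation, and they are not proposed as floating-point algorithms. In this respect they resemble the approximate bilinear algorithms of Bini [5].

For fixed $w$, the leading constant for exact evaluation remains open. With three matrices, $C(d,3)$ lies between $d/5$ and $\lceil d/3\rceil+1$. Theorem 5.2 shows that a lower bound with a larger leading constant would have to distinguish the computable polynomials from their closure.

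## References

1. T. D. Ahle and J. B. T. Knudsen, *Fast evaluation of polynomials with rational preprocessing*, arXiv:2609.06022, 2026.
2. J. M. Alonso, J. Sastre, J. Ibáñez and E. Defez, *A systematic framework for stable and cost-efficient matrix polynomial evaluation*, arXiv:2603.23143, 2026.
3. M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. 21 (1992), 54–58.
4. K. Bringmann, C. Ikenmeyer and J. Zuiddam, *On algebraic branching programs of small width*, J. ACM 65 (2018), Article 32.
5. D. Bini, *Relations between exact and approximate bilinear algorithms. Applications*, Calcolo 17 (1980), 87–97.
6. I. Gessel and G. Viennot, *Binomial determinants, paths, and hook length formulae*, Adv. Math. 58 (1985), 300–321.
7. N. Hoffman, O. Schwartz and S. Toledo, *Efficient evaluation of matrix polynomials*, in Parallel Processing and Applied Mathematics (PPAM 2017), Springer, 2018, 24–35.
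8. O. Holtz, S. Khrushchev and O. Kushel, *Generalized Hurwitz matrices, generalized Euclidean algorithm, and forbidden sectors of the complex plane*, Comput. Methods Funct. Theory 16 (2016), 395–431.
9. J. Ibáñez, J. Sastre, J. M. Alonso and E. Defez, *A MATLAB tool for generating stable matrix polynomial evaluation schemes with two-product savings*, arXiv:2607.28286, 2026.
10. E. Jarlebring and G. Lorentzon, *The polynomial set associated with a fixed number of matrix-matrix multiplications*, arXiv:2504.01500, 2025.
11. B. Lindström, *On the vector representations of induced matroids*, Bull. London Math. Soc. 5 (1973), 85–90.
12. M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput. 2 (1973), 60–66.
13. M. O. Rabin and S. Winograd, *Fast evaluation of polynomials by rational preparation*, Comm. Pure Appl. Math. 25 (1972), 433–458.
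14. E. H. Rubensson, E. Jarlebring and G. Lorentzon, *Recursive expansion of the matrix step function using polynomials of degree eight*, arXiv:2606.24701, 2026.
15. J. Sastre, *Efficient evaluation of matrix polynomials*, Linear Algebra Appl. 539 (2018), 229–250.
16. C. Van Loan, *A note on the evaluation of matrix polynomials*, IEEE Trans. Automat. Control 24 (1979), 320–321.
17. B. Wendroff, *On orthogonal polynomials*, Proc. Amer. Math. Soc. 12 (1961), 554–555.
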